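\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\length}{length}

\title[The hybrid Poincar\'e--Bendixson theorem]{A Short Proof of the Hybrid Poincar\'e--Bendixson Theorem of Clark, Bloch and Colombo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a $C^1$ planar hybrid system with an injective impact map, on a compact forward invariant set without fixed points. Suppose that this set meets the impact surface in an arc, that the impact map sends the arc off the surface, and that the vector field is transverse to the arc and to its image. A theorem of Clark, Bloch and Colombo states that the limit set of every trajectory in this set is a periodic orbit with at most two impacts. We give a short proof. Green's theorem bounds the time between impacts, so the return map is defined either nowhere or on the whole arc, where it is monotone.
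\end{abstract}

\maketitle

\section{Introduction}

The theorem of Poincar\'e and Bendixson \cite{bendixson}, \cite{perko} says that a trajectory of a planar $C^1$ vector field, confined to a compact set without fixed points, has a periodic orbit as its limit set.

A hybrid system interrupts the flow with a jump each time the state reaches a given hypersurface, as when the foot of a walking robot strikes the ground \cite{grizzle}. Jumps can produce chaos even in the plane, so any hybrid version of the theorem needs further hypotheses. Early versions are due to Matveev and Savkin \cite{matveev} and to Simi\'c, Sastry, Johansson and Lygeros \cite{simic}. Our subject is the version of Clark, Bloch and Colombo \cite[Theorem 4.4]{cbc}, in which the jump is injective, the impacts lie on one arc, and the flow is transverse to this arc and to its image. Clark and Bloch later treated systems on directed graphs \cite{cb}.

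The difficulty in this theorem is the domain of the Poincar\'e return map, since a trajectory leaving the impact surface need not come back. The proof in \cite{cbc} constructs a nested sequence of sets of returning points. It argues by induction that each is a closed interval, by rectifying the flow between two extreme returning trajectories. It then applies a lemma on interval maps to the intersection of these sets. The existence of the extreme trajectories is taken for granted there, and Example \ref{ex:fixed} shows that it needs an argument. (Our numbering and comparisons refer to the arXiv text of \cite{cbc}, which is the only proof of the theorem that we have seen.)

Here we prove the same theorem, under the same hypotheses, with one inequality in place of this construction. The line integral of $f/\lVert f\rVert^2$ along a solution of $\dot x=f(x)$ is the elapsed time, so Green's theorem bounds the difference between two return times. It follows that \emph{if one point of the arc returns, then all of them do}. The return map is then a monotone map of a compact interval into itself. No nested sets, induction or rectification are needed.

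The separation of trajectories with finitely and infinitely many impacts, the use of a monotone return map, and the idea of looking at the region between two trajectories all come from \cite{cbc}. As in that paper, the classical Poincar\'e--Bendixson theorem is quoted only for trajectories that stop jumping. Controlling the size of orbits by Stokes' theorem is an old idea in the theory of compact foliations; see Edwards, Millett and Sullivan \cite{ems}. Bright and Lee \cite{bl}, extending work of Artstein and Bright, use a similar flux estimate to show that minimal sets of smooth planar flows are trivial. What we add is the use of such an estimate to determine the domain of the hybrid return map.

Section \ref{sec:hybrid} fixes the definitions. Section \ref{sec:pb} contains the proof, followed by two examples. Appendix \ref{appendix} states the textbook facts about continuous flows that we use.

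\section{Hybrid Systems and Their Limit Sets}\label{sec:hybrid}

We work in the setting of \cite{cbc}. Write $\fix(f)$ for the set of zeros of a vector field $f$, and $\varphi_t$ for its local flow.

\begin{definition}
A \emph{hybrid dynamical system} is a tuple $(\X,S,f,\Delta)$ with the following properties.
\begin{enumerate}
\item[(H.1)] $\X$ is a connected open subset of $\R^n$.
\item[(H.2)] $f$ is a $C^1$ vector field on $\X$.
\item[(H.3)] $H$ is a real $C^1$ function on $\X$.
\item[(H.4)] The \emph{impact surface} $S=H^{-1}(0)$ is nonempty, and $\nabla H\neq0$ on $S$.
\item[(H.5)] The \emph{impact map} $\Delta:S\to\X$ is $C^1$.
\item[(H.6)] $\overline{\Delta(S)}$ meets $S$ only at points of $\fix(f)$, and does so transversely.
\end{enumerate}
\end{definition}

Off $S$ the state follows $\dot x=f(x)$, and from a point $x\in S$ it jumps at once to $\Delta(x)$. This defines the hybrid flow $\varphi^H_t$, whose value at an impact time is the state after the jump. A set is \emph{forward invariant} if hybrid trajectories that start in it remain in it. The \emph{limit set} of $x$ is
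\[
\omega_H(x)=\{y\in\X:\ \varphi^H_{t_n}(x)\to y\text{ for some sequence }t_n\to\infty\}.
\]
Limit sets are closed. Accordingly, as is implicit in \cite{cbc}, a \emph{periodic orbit} is the set traced by a periodic hybrid trajectory together with the points of $S$ from which it jumps.

\section{The Poincar\'e--Bendixson Theorem for Planar Hybrid Systems}\label{sec:pb}

\subsection{Preliminaries}

In addition to (H.1)--(H.6), the hypotheses of \cite[Theorem 4.4]{cbc} are these.
\begin{enumerate}
\item[(C.1)] $\X\subset\R^2$.
\item[(C.2)] $\Delta$ is injective.
\item[(C.3)] $F\subset\X$ is compact, forward invariant and disjoint from $\fix(f)$.
\item[(C.4)] $I:=F\cap S$ is diffeomorphic to an interval.
\item[(C.5)] $f$ is transverse to $I$ and to $J:=\Delta(I)$.
\end{enumerate}
Thus $I$ and $J$ are compact $C^1$ arcs, nowhere tangent to $f$. (If $I$ is allowed to be a single point, Lemma \ref{le:return} is trivial and the rest is unchanged.) By invariance $J\subset F$, so $J\cap S=\emptyset$ by (H.6).

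For $y\in J$, let $\tau(y)\in(0,\infty]$ be the first time at which $\varphi_t(y)$ lies in $S$. Until then the solution stays in the compact set $F$. Hence it exists for all $t\ge0$ if $\tau(y)=\infty$, and otherwise it arrives at a point
\[
h(y):=\varphi_{\tau(y)}(y)\in I.
\]

\subsection{Global existence of the hybrid Poincar\'e map}

\begin{lemma}\label{le:return}
Assume \textup{(H.1)--(H.6)} and \textup{(C.1)--(C.5)}. If $\tau$ is finite at one point of $J$, then it is finite and continuous on all of $J$, and $h:J\to I$ is continuous and injective.
\end{lemma}

\begin{proof}
Let $c:[0,1]\to J$ be a $C^1$ parametrization with $c'\neq0$, and put
\[
u(s,t)=\varphi_t(c(s)),\qquad T(s)=\tau(c(s)),\qquad e(s)=h(c(s))=u(s,T(s)).
\]
Since $\nabla H\cdot f\ne0$ on $I$, the implicit function theorem applies to the equation $H(\varphi_t(y))=0$. It shows that $D=\{s:T(s)<\infty\}$ is open in $[0,1]$ and that $T$ is $C^1$ on $D$. (The implicit solution is the \emph{first} impact time, because for small $\varepsilon>0$ the compact segment $u(\{s\}\times[0,T(s)-\varepsilon])$ misses $S$, and hence so do nearby segments.) Let $K$ be a connected component of $D$.

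\emph{The trajectories starting in $c(K)$ form an embedded strip.} By (C.5), the vectors
\[
u_s=D\varphi_t(c(s))\,c'(s)\qquad\text{and}\qquad u_t=D\varphi_t(c(s))\,f(c(s))
\]
are linearly independent. Therefore $e'=u_s+T'u_t\neq0$. As $e$ takes values in the arc $I$, it is strictly monotone on $K$. The solution starting at $u(s,t)$, where $s\in K$ and $0\le t\le T(s)$, first meets $S$ at the point $e(s)$, after time $T(s)-t$. So the point $u(s,t)$ determines $s$, and then $t$. Thus, for $a<b$ in $K$, the map $u$ sends $\{a\le s\le b,\ 0\le t\le T(s)\}$ diffeomorphically onto a curvilinear rectangle $R\subset F$. Its sides are a subarc of $I$, a subarc of $J$, and two solution segments of durations $T(a)$ and $T(b)$.

\emph{The time $T$ is bounded on $K$.} The field $g=f/\lVert f\rVert^2$ is $C^1$ near $F$. Since $g\cdot f=1$, its line integral along a solution segment is the duration of the segment. Let $M$ bound both $\lVert g\rVert$ and $|\partial_1g_2-\partial_2g_1|$ on $F$. The boundary of $R$ runs forward along one solution segment and backward along the other, so Green's theorem on $R$ gives
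\begin{equation}\label{eq:green}
|T(b)-T(a)|\le M\bigl(\area F+\length I+\length J\bigr).
\end{equation}
The right side does not depend on $a$ and $b$, so $T$ is bounded on $K$.

\emph{The component $K$ is all of $[0,1]$.} Let $s_n\in K$ converge to $s$. Passing to a subsequence, we have $T(s_n)\to t<\infty$. If $T(s)$ were infinite, then $u(s,t)$ would be defined and equal to $\lim e(s_n)\in I$, a contradiction. Hence $\overline K\subset D$, and so $\overline K=K$. As $K$ is also open, $K=[0,1]$. We have already seen that $T$ and $e$ are continuous on $K$ and that $e$ is injective there.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[{Clark, Bloch and Colombo \cite[Theorem 4.4]{cbc}}]\label{th:main}
Assume \textup{(H.1)--(H.6)} and \textup{(C.1)--(C.5)}. For every $x_0\in F$, the set $\omega_H(x_0)$ is a periodic orbit, and it meets $S$ in at most two points.
\end{theorem}

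\begin{proof}
\textbf{Case 1:} the trajectory has finitely many impacts.

From some time on it is a solution of $\dot x=f(x)$ in $F\setminus S$. By Theorem \ref{th:classical}, its limit set is a periodic orbit $\gamma\subset F$ of $f$. The function $H$ has constant sign along this solution, so it does not take both signs on $\gamma$. By (C.5), it would do so if $\gamma$ met $S$. Hence $\gamma$ misses $S$, and is a periodic orbit of the hybrid system.

\medskip\noindent
\textbf{Case 2:} the trajectory has infinitely many impacts, at $x_1,x_2,\ldots\in I$.

Then $\tau(\Delta(x_1))<\infty$. By Lemma \ref{le:return} and (C.2), the Poincar\'e map $P=h\circ\Delta$ is a continuous injection of the compact interval $I$ into itself, and $x_{n+1}=P(x_n)$. So $P$ is monotone, $P^2$ is increasing, and the sequence $(x_{2n})$ is monotone. Consequently
\[
x_{2n}\to p,\qquad x_{2n+1}\to q,\qquad P(p)=q,\qquad P(q)=p
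\]
for some $p,q\in I$, possibly equal.

For $x\in I$, let $\Gamma(x)$ be the solution segment from $\Delta(x)$ to $P(x)$, parametrized by
\[
\sigma\mapsto\varphi_{\sigma\,\tau(\Delta(x))}(\Delta(x)),\qquad 0\le\sigma\le1.
\]
This expression is continuous on the compact set $I\times[0,1]$, so $\Gamma(x_{2n})\to\Gamma(p)$ and $\Gamma(x_{2n+1})\to\Gamma(q)$ uniformly. The trajectory runs through $\Gamma(x_1),\Gamma(x_2),\ldots$ in turn, spending on each a finite time that is at least $\min_J\tau>0$. Therefore
\[
\omega_H(x_0)=\Gamma(p)\cup\Gamma(q).
\]
This is the periodic orbit through $\Delta(p)$, and it meets $S$ exactly in $\{p,q\}$.
\end{proof}

The first example below shows that two impacts can occur. The second shows that transversality and invariance alone do not make the domain of $P$ closed. The absence of fixed points has to be used, as it is in \eqref{eq:green}. In both examples $\X=\R^2$, with coordinates $(x,y)$, and $S=\{x=1\}$.

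\begin{example}
Take $f=(1,0)$, $\Delta(1,y)=(-1,-y)$ and $F=[-1,1]^2$. All the hypotheses hold, and each trajectory in $F$ with $y\neq0$ is periodic with two impact points.
\end{example}

\begin{example}\label{ex:fixed}
Take $f=(x^2+y^2,0)$, $\Delta(1,y)=(-1,y/2)$ and $F=[-1,1]\times[0,1]$. All the hypotheses hold, except that $F$ contains the fixed point $(0,0)$. Here $\tau(-1,y)=(2/y)\arctan(1/y)$ for $y>0$, while $\tau(-1,0)=\infty$. The returning points of $I$ form the half-open arc $\{1\}\times(0,1]$. Their common limit set is $[-1,1]\times\{0\}$, which is not a periodic orbit.
\end{example}

\appendix
\section{Results for Continuous-Time Flows}\label{appendix}

Let $f$ be a $C^1$ vector field on an open set $\X\subset\R^2$. We use the following basic facts \cite[Chapter 2]{perko}. The map $(t,x)\mapsto\varphi_t(x)$ is $C^1$ on its domain, which is open. The matrix $D\varphi_t(x)$ is invertible and sends $f(x)$ to $f(\varphi_t(x))$. A forward solution that stays in a compact subset of $\X$ exists for all $t\geq0$.

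The classical theorem, used only in Case 1, reads as follows.

\begin{theorem}[{Poincar\'e--Bendixson, \cite[Section 3.7, Theorem 1]{perko}}]\label{th:classical}
If a forward solution of $\dot x=f(x)$ stays in a compact subset of $\X$, and $f$ has no zero in its $\omega$-limit set, then that set is a periodic orbit of $f$.
\end{theorem}

\end{document}
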